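# Smooth Converse Lyapunov-Barrier Theorems for Reach-Avoid-Stay Specifications with Few Disturbance Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Li, Fitzsimmons and Liu proved that a reach-avoid-stay specification with a compact target, if it holds under disturbances of size $\delta$, has a smooth Lyapunov-barrier function at every level $\delta'<\delta$. Their disturbances must act in all $n$ directions of the state space. We study the same conclusion for $\dot x=f(x)+G(x)d$, where $G$ is smooth and has $m$ pointwise independent columns. It holds for every locally Lipschitz drift $f$ if and only if $m=n$. It holds for every $C^1$ drift if and only if the columns and their first Lie brackets span $\mathbb R^n$ everywhere, which is possible with about $\sqrt{2n}$ columns. It holds for almost every polynomial perturbation of any smooth drift if, at each point, some first bracket leaves the span of the columns. Two suitable channels therefore suffice for almost every drift in any dimension $n\ge3$. If $m<n$ and the columns are involutive on an open set, the conclusion fails for an open set of drifts. For compact initial sets, the positive results give an equivalence between robust satisfaction and the existence of a Lyapunov-barrier function whose zero set is interior to the target. The proofs are not constructive.

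## 1 Introduction

Lyapunov functions certify convergence, and barrier functions certify safety. A reach-avoid-stay specification asks for both: solutions must avoid an unsafe set and settle in a target. Converse theorems tell us when a search for such certificates can succeed.

Meng, Li, Fitzsimmons and Liu [1] proved two converse theorems for $\dot x=f(x)+d$ with $|d|\le\delta$. The first characterizes asymptotic stability with safety by a single smooth function [1, Theorem 8]. The second assumes no stability. It derives such a function from a reach-avoid-stay specification, at every level $\delta'<\delta$ [1, Theorem 18]. The choice $\delta'=\delta$ is impossible in general [1, Example 20].

The second theorem uses the unused part of the disturbance to move the state in an arbitrary direction. Perturbations in all directions are also assumed in its hybrid extension [2] and in the converse barrier theorems [3,4]. The later converse results [5,6,7] on joint safety and stability start from a stabilizable equilibrium, so they do not need to derive stability from robustness. The conclusions of [1] name the additive disturbance model as a limitation. In a mechanical system, for example, disturbances are forces, and the equation relating position to velocity is exact.

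In this paper we ask which disturbance structures are enough for the converse theorem. Our contributions are the following.

- We extend [1, Theorem 18] to $\dot x=f(x)+G(x)d$. For $C^1$ drifts it suffices that no solution confined to the target has a Goh covector (Theorem 5). For compact initial sets we also obtain a necessary and sufficient condition for robust satisfaction (Corollary 9).
- For $G$ with independent columns, we determine exactly when the converse theorem holds for all locally Lipschitz drifts, and exactly when it holds for all $C^1$ drifts (Theorem 13(a),(b)).
- We prove the converse theorem for almost every smooth drift when these columns are nowhere involutive. We show that it fails for an open set of drifts when $m<n$ and they are involutive on an open set (Theorem 13(c)).
- We deduce a converse control Lyapunov-barrier theorem for $C^1$ feedback laws under the bracket spanning condition (Corollary 16).

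Several ideas come from geometric control. That a trajectory lies in the interior of a larger reachable set is the inner pair condition of Colonius and Kliemann [8]; see also Gayer [9]. The bracket condition on boundary trajectories is due to Goh [10], with a modern treatment for smooth systems in [11, Chapter 20]. We prove the $C^1$ version that we need with oscillating inputs in the manner of [12,13]. Chitour, Jean and Trélat [14], following Bonnard and Kupka [15], showed that generic control-affine systems with at least two inputs have no nontrivial Goh trajectories. They perturb all the vector fields. Our Proposition 14 keeps $G$ fixed, perturbs only the drift, by a polynomial of degree at most $2n$, and also covers constant trajectories.

Section 2 gives the definitions. Section 3 proves the converse theorem, Section 4 classifies disturbance structures, and Section 5 treats control inputs. Section 6 concludes. Two longer proofs are in the appendices.

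We write $\mathcal B$ for a closed Euclidean unit ball, $\|x\|_A$ for the distance from $x$ to $A$, and $e_i$ for the standard basis vectors. Smooth means $C^\infty$. The Lie bracket is $[g,h]=Dh\,g-Dg\,h$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, and let $G:\mathbb R^n\to\mathbb R^{n\times m}$ be smooth with columns $g_1,\dots,g_m$, where $m\ge1$. For $\delta\ge0$, let $\mathcal S_\delta$ be the system

$$\dot x=f(x)+G(x)d(t),\qquad d(t)\in\delta\mathcal B\subseteq\mathbb R^m,\tag{1}$$

with $d$ measurable. The setting of [1] is $G=I$. We write $\mathcal R^t_\delta(W)$ for the set of states reached at time $t$ from $W$. A set is *forward invariant* if all solutions starting in it exist and remain in it for all $t\ge0$.

We use two standard facts. By Gronwall's inequality, solutions with the same disturbance depend on the initial state in a Lipschitz way, uniformly in $d$, on bounded time intervals and compact regions. Also, because the velocity sets of (1) are convex, the solutions starting in a compact forward invariant set form a compact set under uniform convergence on bounded intervals [16, §7].

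### 2.1 Specifications and Lyapunov-barrier functions

Throughout, $W$ is nonempty, $\Omega$ is compact, $U$ is closed, and $\Omega\cap U=\emptyset$. The next three definitions follow [1].

**Definition 1 (Reach-avoid-stay).** The system $\mathcal S_\delta$ *satisfies* $(W,U,\Omega)$ if all solutions from $W$ exist and avoid $U$ for all $t\ge0$, and there is $T$ with $\mathcal R^t_\delta(W)\subseteq\Omega$ for all $t\ge T$. The *winning set* $\mathcal W_\delta$ consists of the states $x$ for which $\mathcal S_\delta$ satisfies $(\{x\},U,\Omega)$.

**Definition 2 (Set stability).** A compact set $A$ is *uniformly asymptotically stable* (UAS) if the following hold:

1. For each $\varepsilon>0$, all solutions from some neighborhood of $A$ remain in $A+\varepsilon\mathcal B$.
2. $\|\phi(t)\|_A\to0$ uniformly over the solutions $\phi$ from some fixed neighborhood of $A$.

A *proper indicator* for a compact set $A$ on an open set $D\supseteq A$ is a continuous function $\omega:D\to[0,\infty)$ with zero set $A$ and compact sublevel sets.

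**Definition 3 (Lyapunov-barrier function).** Let $A\subseteq\Omega$ be nonempty and compact. Let $D$ be open with $A\cup W\subseteq D$ and $D\cap U=\emptyset$. A smooth $V:D\to[0,\infty)$ is a *Lyapunov-barrier function* of $\mathcal S_\delta$ for $(W,U,\Omega)$ if, for a proper indicator $\omega$ for $A$ on $D$ and some $\alpha_1,\alpha_2\in\mathcal K_\infty$,

$$\alpha_1(\omega(x))\le V(x)\le\alpha_2(\omega(x)),\tag{2}$$

$$\nabla V(x)\cdot(f(x)+G(x)d)\le-V(x)\tag{3}$$

for all $x\in D$ and $d\in\delta\mathcal B$.

Such a function has compact sublevel sets and satisfies $V(\phi(t))\le e^{-t}V(\phi(0))$. Hence every solution from $D$ avoids $U$ and converges to $A$.

### 2.2 Brackets and Goh covectors

Define

$$\mathcal G_2(x)=\operatorname{span}\{g_i(x),\,[g_i,g_j](x):1\le i,j\le m\},\qquad r(x)=\dim\mathcal G_2(x).$$

**Definition 4 (Goh covector).** Let $f$ be $C^1$, and let $\phi$ solve (1) on an interval $I$ with disturbance $d$. Put

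$$J(t)=Df(\phi(t))+\sum_i d_i(t)Dg_i(\phi(t)).$$

A *Goh covector* of $\phi$ on $I$ is a nonzero solution of $\dot p=-J(t)^{\mathsf T}p$ such that $p(t)\perp\mathcal G_2(\phi(t))$ for all $t\in I$.

## 3 Converse Lyapunov-Barrier Function for Reach-Avoid-Stay Specifications

**Theorem 5.** *Suppose that $\mathcal S_\delta$ satisfies $(W,U,\Omega)$, and let $0\le\delta'<\delta$. Assume one of the following:*

*(H1) $G(x)$ has rank $n$ for every $x\in\Omega$.*

*(H2) $f$ is $C^1$, and no solution of $\mathcal S_{\delta'}$ that remains in $\Omega$ for all $t\ge0$ has a Goh covector on $[0,\infty)$.*

*Then $\mathcal S_{\delta'}$ has a Lyapunov-barrier function for $(W,U,\Omega)$ with*

$$A\subseteq\operatorname{int}\Omega,\qquad \mathcal W_\delta\subseteq D\subseteq\mathcal W_{\delta'}.$$

*It also has one whose zero set is the largest subset of $\Omega$ that is forward invariant for $\mathcal S_\delta$. In both cases the proper indicator on $D$ can be prescribed.*

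Taking $G=I$ recovers [1, Theorem 18]. The proof uses three auxiliary results. The first replaces the steering lemma [1, Lemma 17] and is proved in Appendix A.

**Proposition 6.** *Let $f$ be $C^1$, $T>0$ and $0\le\delta'<\delta$. If a solution $\phi$ of $\mathcal S_{\delta'}$ has no Goh covector on $[0,T]$, then $\phi(T)\in\operatorname{int}\mathcal R^T_\delta(\phi(0))$.*

The second is the classical passage from a trapping region to an attractor [17].

**Lemma 7.** *Let $K$ be nonempty, compact and forward invariant for $\mathcal S_{\delta'}$. Suppose that every solution from $K$ meets $\operatorname{int}K$. Then $A_0=\bigcap_{t\ge0}\mathcal R^t_{\delta'}(K)$ is a nonempty compact subset of $\operatorname{int}K$ that attracts all solutions from $K$. Both $A_0$ and $K$ are UAS for $\mathcal S_{\delta'}$.*

**Proof.** For a fixed disturbance, the time-$t$ map is open and sends $K$ into $K$. Thus $\operatorname{int}K$ is forward invariant. The sets of solutions

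$$\{\phi:\phi(0)\in K,\ \phi(T)\in\partial K\}$$

are therefore compact and decreasing in $T$, and their intersection is empty. So one of them is empty. For that $T$, the compact set $\mathcal R^T_{\delta'}(K)$ lies in $\operatorname{int}K$. By Gronwall's inequality, all solutions from some neighborhood $N$ of $K$ are in $K$ at time $T$.

The nonempty compact sets $\mathcal R^t_{\delta'}(K)$ decrease in $t$ and are forward invariant. Hence $A_0$ is nonempty, compact, forward invariant and contained in $\operatorname{int}K$. Moreover, for each $\varepsilon>0$ there is $T_\varepsilon$ such that all solutions from $N$ lie in $A_0+\varepsilon\mathcal B$ after time $T_\varepsilon$. This gives uniform attraction for both $A=A_0$ and $A=K$.

For stability, compare a solution starting near $A$ with the solution that starts at a nearest point of $A$ and has the same disturbance. The latter remains in $A$. If the initial distance is small enough, the former remains in $A+\varepsilon\mathcal B$ on $[0,T_\varepsilon]$, and hence for all time. ∎

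The third carries [1, Theorem 8] over to (1).

**Lemma 8.** *Let $A$ be compact, disjoint from $U$, and UAS for $\mathcal S_{\delta'}$. Let $D$ be the set of states from which all solutions exist for all $t\ge0$, avoid $U$ and converge to $A$. Then $D$ is open and contains $A$. For every proper indicator for $A$ on $D$, there is a smooth $V$ satisfying (2) and (3) on $D$ for $|d|\le\delta'$.*

**Proof.** We use the following result of Teel and Praly [18, Proposition 3 and Theorems 1 and 2]. Let $F$ be a locally Lipschitz set-valued map with nonempty compact convex values, and let the compact set $A$ be UAS for $\dot x\in F(x)$. Then its domain of attraction is open. For every proper indicator on that domain, there is a smooth $V$ satisfying (2) and $\nabla V(x)\cdot v\le-V(x)$ for all $v\in F(x)$.

We remove the constraint by a change of time, a device also used in [7]. Choose a smooth $\zeta:\mathbb R^n\to[0,1]$ that vanishes exactly on $U$ and equals $1$ near $A$. Put $F(x)=\zeta(x)(f(x)+\delta'G(x)\mathcal B)$. Then $A$ is UAS for $F$, and the points of $U$ are equilibria that no other solution reaches.

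Outside $U$, the two systems have the same solutions up to a change of time. Along a solution of either system that avoids $U$ and converges to $A$, the function $\zeta$ is bounded away from zero, so the change of time maps $[0,\infty)$ onto itself. Thus $D$ is the domain of attraction of $A$ for $F$. The resulting $V$ satisfies $\nabla V\cdot(f+Gd)\le-V/\zeta\le-V$. ∎

**Proof of Theorem 5.** As in [1, Lemma 15], let $K$ be the set of states from which all solutions of $\mathcal S_\delta$ remain in $\Omega$. It is forward invariant for $\mathcal S_\delta$, and it is compact by continuous dependence. All solutions from $\mathcal W_\delta\supseteq W$ enter $K$, so $K$ is nonempty.

Let $\phi$ be a solution of $\mathcal S_{\delta'}$ from $K$, with disturbance $d$. We claim that

$$\phi(T)\in\operatorname{int}\mathcal R^T_\delta(\phi(0))\quad\text{for some }T>0.\tag{4}$$

Under (H1), $G$ has a smooth right inverse $G^+$ near $\Omega$. For small $w\in\mathbb R^n$, the curve $\psi(t)=\phi(t)+tw$ solves (1) on $[0,1]$ with the disturbance

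$$d+G^+(\psi)\big(\dot\psi-f(\psi)-G(\psi)d\big)=d+O(|w|).$$

This disturbance has norm at most $\delta$ when $w$ is small, which gives (4) with $T=1$.

Under (H2), let $L_T$ consist of zero and the initial values of the Goh covectors of $\phi$ on $[0,T]$. These subspaces decrease in $T$ and intersect in $\{0\}$. Hence $L_T=\{0\}$ for some $T$, and Proposition 6 gives (4).

Since $\mathcal R^T_\delta(\phi(0))\subseteq K$, (4) shows that $\phi$ meets $\operatorname{int}K$. By Lemma 7, we may apply Lemma 8 with $A=A_0$ or with $A=K$. In both cases $\mathcal W_\delta\subseteq D$, because solutions from $\mathcal W_\delta$ avoid $U$ and enter $K$.

Finally, let $A=A_0\subseteq\operatorname{int}\Omega$. Then $\{V\le b\}\subseteq\Omega$ for some $b>0$. The estimate $V(\phi(t))\le e^{-t}V(\phi(0))$ gives $D\subseteq\mathcal W_{\delta'}$. ∎

Having $A$ in the interior of the target turns the theorem into an equivalence.

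**Corollary 9.** *Let $W$ be compact and $\delta'\ge0$, and assume (H1) or (H2). The following are equivalent:*

1. *$\mathcal S_\delta$ satisfies $(W,U,\Omega)$ for some $\delta>\delta'$.*
2. *$\mathcal S_{\delta'}$ has a Lyapunov-barrier function for $(W,U,\Omega)$ with $A\subseteq\operatorname{int}\Omega$.*
3. *For some $\varepsilon>0$, the system $\dot x=f(x)+G(x)d+w$, with $|d|\le\delta'$ and $w\in\varepsilon\mathcal B\subseteq\mathbb R^n$, satisfies $(W,U,\Omega)$.*

**Proof.** Theorem 5 gives 1 ⇒ 2.

Assume 2. Choose $0<b<c$ with $\{V\le b\}\subseteq\Omega$ and $W\subseteq\{V\le c\}$. The set $\{b\le V\le c\}$ is compact. If $\delta-\delta'$ and $\varepsilon$ are small, then $\dot V\le-b/2$ near this set for both systems in 1 and 3. The two sublevel sets are then forward invariant, and solutions pass from the larger to the smaller within time $2c/b$. This proves 1 and 3.

Assume 3. Repeat the proof of Theorem 5 with $K$ defined by the system in 3. The curves $\phi(t)+tw$, for small $w$, solve that system with the same $d$. So every solution of $\mathcal S_{\delta'}$ from $K$ meets $\operatorname{int}K$, and Lemmas 7 and 8 give 2. ∎

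**Remark 10.** Condition (H2) can often be checked by inspection. It holds for every $C^1$ drift if $r=n$ on $\Omega$. More generally, along a Goh covector,

$$0=\tfrac{d}{dt}(p\cdot g_i)=p\cdot[f,g_i]+\sum_jd_j\,p\cdot[g_j,g_i]=p\cdot[f,g_i].$$

So (H2) holds if the vectors $g_i$, $[g_i,g_j]$ and $[f,g_i]$ span $\mathbb R^n$ on $\Omega$. This covers every system $\ddot q=a(q,\dot q)+d$ with $a\in C^1$. Condition (H2) also holds for linear systems that are controllable from $d$.

**Remark 11.** Safety alone is a special case. Let $W$ be compact, and suppose that its reachable set for $\mathcal S_\delta$ has a compact closure $\Omega$ disjoint from $U$. Under (H1) or (H2), take $V$ from Theorem 5 and $c>\max_WV$, and put $B=c-V$. Then $\{B\ge0\}$ is compact, contains $W$ and misses $U$. On $\{B=0\}$ we have $\nabla B\cdot(f+Gd)\ge c$ for $|d|\le\delta'$. This gives a strict barrier function, as in [3,4], without perturbations in all directions.

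## 4 Sharp Conditions on the Disturbance Channels

We now fix $G$ and ask for which drifts the converse theorem holds for all specifications.

**Definition 12 (Converse property).** The pair $(f,G)$ has the *converse property* if, for all $0\le\delta'<\delta$ and every $(W,U,\Omega)$ satisfied by $\mathcal S_\delta$, the system $\mathcal S_{\delta'}$ has a Lyapunov-barrier function for $(W,U,\Omega)$.

Let $\mathcal P$ be the space of polynomial vector fields on $\mathbb R^n$ of degree at most $2n$, with Lebesgue measure.

**Theorem 13.** *Suppose that $g_1(x),\dots,g_m(x)$ are linearly independent at every $x$.*

*(a) The pair $(f,G)$ has the converse property for every locally Lipschitz $f$ if and only if $m=n$.*

*(b) It has the converse property for every $C^1$ drift $f$ if and only if $r(x)=n$ for all $x$. The same equivalence holds with smooth drifts in place of $C^1$ drifts.*

*(c) If $r(x)>m$ for all $x$, then for every smooth $f$ and almost every $P\in\mathcal P$, the pair $(f+P,G)$ has the converse property. If $r=m<n$ on a nonempty open set, there are a smooth $f_0$ and a compact set $Q$ such that the property fails for every smooth drift sufficiently $C^2$-close to $f_0$ on $Q$. In particular, it fails for $f_0+P$ for all small $P\in\mathcal P$.*

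When $r$ is constant, this is a complete classification:

| Class of drifts | The converse property holds exactly when |
|---|---|
| all locally Lipschitz | $m=n$ |
| all $C^1$, or all smooth | $r=n$ |
| almost all smooth, in the sense of (c) | $r>m$ or $m=n$ |

The positive part of (c) rests on the following result, proved in Appendix B.

**Proposition 14.** *Suppose that the columns of $G$ are independent and $r>m$ everywhere. Let $f$ be smooth. For almost every $P\in\mathcal P$, no solution of $\dot x=f(x)+P(x)+G(x)d$ with bounded measurable $d$ has a Goh covector on an interval of positive length.*

**Proof of Theorem 13.** The positive statements follow from Theorem 5. In (a), condition (H1) holds. In (b), condition (H2) holds because $\mathcal G_2=\mathbb R^n$. In (c), it holds by Proposition 14. We prove the negative statements in three steps.

*Step 1: a coordinate on which the disturbance acts weakly.* For (a), suppose $m<n$. Choose $p\ne0$ orthogonal to all $g_i(0)$ and put $y(x)=p\cdot x$. Then

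$$\nabla y(x)\cdot g_i(x)=O(|x|^s),\qquad i=1,\dots,m,\tag{5}$$

with $s=1$.

For (b), suppose $r<n$ at some point, which we take as the origin. Choose $p\neq0$ orthogonal to $\mathcal G_2(0)$. We seek a symmetric matrix $S$ with

$$Sg_i(0)=-Dg_i(0)^{\mathsf T}p,\qquad i=1,\dots,m.$$

Complete the vectors $g_i(0)$ to a basis. In this basis the equations prescribe the first $m$ columns of a symmetric bilinear form. They are solvable if $p\cdot Dg_i(0)g_j(0)$ is symmetric in $i$ and $j$, and this is the condition $p\cdot[g_i,g_j](0)=0$. The function $y(x)=p\cdot x+\frac12x^{\mathsf T}Sx$ then satisfies (5) with $s=2$.

For (c), the columns span an involutive distribution on an open set. By Frobenius' theorem, there are local coordinates $(\eta,\xi)\in\mathbb R^{n-m}\times\mathbb R^m$ in which they span the $\xi$-directions. Write $\eta=(y,\eta')$. The left side of (5) vanishes identically, and we take $s=2$.

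In each case, complete $y$ to a smooth chart $(y,z)\in\mathbb R\times\mathbb R^{n-1}$ centered at the chosen point. In case (c), take $z=(\eta',\xi)$.

*Step 2: the counterexample.* Choose $\rho\in(0,1]$ so that $Q=\{|y|\le2\rho,\ |z|\le\rho\}$ lies in the chart. Near $Q$, define $f_0$ by

$$\dot y=y-y^3/\rho^2+|z|^s,\qquad\dot z=-z,\tag{6}$$

and extend it to $\mathbb R^n$ with a cutoff function. It is Lipschitz for $s=1$ and smooth for $s=2$.

The field $f_0$ points strictly into $Q$ on every face. So $Q$ is forward invariant for $\mathcal S_\delta$ when $\delta>0$ is small. By (5), after decreasing $\delta$,

$$\dot y\ge(1-C\delta)|z|^s\ge0\quad\text{on }Q\cap\{y=0\}.$$

Lipschitz continuity then gives $\dot y\ge-C'|y|$ on $Q$. Hence $\Omega=Q\cap\{y\ge0\}$ is forward invariant, and $\mathcal S_\delta$ satisfies $(\{0\},\emptyset,\Omega)$.

With $d=0$, however, the solution from $(-\varepsilon,0)$ converges to $(-\rho,0)\notin\Omega$ for every small $\varepsilon>0$. A Lyapunov-barrier function would make all solutions from a neighborhood of $0$ converge to a subset of $\Omega$. So none exists, even for $\delta'=0$. This completes (a) and (b).

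*Step 3: persistence in case (c).* Keep $\delta$ fixed and work in the Frobenius chart. Let $f$ be $C^2$-close to $f_0$ on $Q$, and let $f_\eta$ be its $\eta$-component. The set $Q$ remains forward invariant for $\mathcal S_\delta$. Write $p=(1,p')\in\mathbb R^{n-m}$ and consider

$$f_\eta(x)=0,\qquad Df_\eta(x)^{\mathsf T}p=\lambda\,(p,0).\tag{7}$$

These are $2n-m$ equations in the $2n-m$ unknowns $(x,p',\lambda)$. For $f=f_0$ they read

$$y-y^3/\rho^2+|z|^2=0,\quad-\eta'=0,\quad1-3y^2/\rho^2=\lambda,\quad2\eta'-p'=\lambda p',\quad2\xi=0.$$

The point $(0,0,1)$ is a solution with invertible Jacobian. By the implicit function theorem, (7) has a solution $(x_*,p',\lambda)$ that tends to $(0,0,1)$ as $f\to f_0$ in $C^2(Q)$.

Put $h(x)=p\cdot(\eta-\eta_*)$ and $\Phi(x)=p\cdot f_\eta(x)$. The disturbance does not act on $\eta$, so $\dot h=\Phi(x)$ for every $d$. The hyperplane $\{h=0\}$ is the graph of an affine function $y=\gamma(z)$ with small coefficients. By (7), the function $z\mapsto\Phi(\gamma(z),z)$ and its gradient vanish at $z_*$. This function is $C^2$-close to $|z|^2$ on $\{|z|\le\rho\}$, so it is convex and therefore nonnegative there. As in Step 2, the set $\Omega=Q\cap\{h\ge0\}$ is forward invariant, and $\mathcal S_\delta$ satisfies $(\{x_*\},\emptyset,\Omega)$.

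Since $f_\eta(x_*)=0$, there is a unique $d_*$ with $f(x_*)+G(x_*)d_*=0$, and $d_*\to0$ as $f\to f_0$. Thus $f+Gd_*$ is $C^1$-close to $f_0$ and vanishes at $x_*$.

For $f_0$, one branch of the unstable manifold of the hyperbolic saddle $0$ converges to the hyperbolic sink $(-\rho,0)$. Compact parts of unstable manifolds depend continuously on the vector field [19, Chapter 2]. So, for $f+Gd_*$, a branch of the unstable manifold of $x_*$ enters a small forward invariant ball about $(-\rho,0)$ that is disjoint from $\Omega$. This branch contains points arbitrarily close to $x_*$. Hence no Lyapunov-barrier function exists for $|d_*|\le\delta'<\delta$. ∎

**Example 15.** Since $r\le m(m+1)/2$, part (b) requires $m(m+1)/2\ge n$. Every $m\le n$ satisfying this inequality is possible. Use coordinates $x_1,\dots,x_m$ and $x_{ij}$, for $n-m$ chosen pairs $i<j\le m$, and put

$$g_j=\partial_{x_j}+\sum_{i:\,(i,j)\text{ chosen}}x_i\,\partial_{x_{ij}}.$$

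Then $[g_i,g_j]=\partial_{x_{ij}}$ for each chosen pair, so $r=n$. The least number of independent channels that can serve every $C^1$ drift is therefore $\lceil(\sqrt{8n+1}-1)/2\rceil$.

For almost every drift, the two channels $g_1=\partial_{x_1}$ and $g_2=\partial_{x_2}+x_1\partial_{x_3}$ suffice in every dimension $n\ge3$, since $r=3$. A single nonvanishing channel has $r=m=1$, so by (c) it cannot serve almost every drift when $n\ge2$.

## 5 Converse Control Lyapunov-Barrier Functions

The condition $r=n$ does not involve the drift, so it is unaffected by feedback. Consider

$$\dot x=f(x)+H(x)u+G(x)d,\qquad u\in\mathcal U,\quad|d|\le\delta,$$

where $f$ and $H$ are $C^1$.

**Corollary 16.** *Suppose that $r=n$ on $\Omega$, and that the closed loop with some $C^1$ feedback $\kappa:\mathbb R^n\to\mathcal U$ satisfies $(W,U,\Omega)$. Let $0\le\delta'<\delta$. Then there are a compact $A\subseteq\operatorname{int}\Omega$, an open $D\supseteq A\cup W$ disjoint from $U$, and a smooth $V$ on $D$ satisfying (2) and*

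$$\inf_{u\in\mathcal U}\ \max_{|d|\le\delta'}\nabla V(x)\cdot\big(f(x)+H(x)u+G(x)d\big)\le-V(x)\qquad\text{for all }x\in D.$$

**Proof.** Apply Theorem 5 to the drift $f+H\kappa$, and take $u=\kappa(x)$. ∎

For example, take a unicycle with errors only in its speed and turning rate. Here $H=G$, with columns $(\cos x_3,\sin x_3,0)$ and $(0,0,1)$, so $r=3$. The corollary applies without assuming robustness to lateral slip, which the control theorem in [1, Section 5] would require.

## 6 Conclusions

The converse Lyapunov-barrier theorem for reach-avoid-stay specifications does not need disturbances in every direction. For independent channels, full rank is necessary if all Lipschitz drifts are admitted. For all $C^1$ drifts, the exact condition is that the channels and their first brackets span the state space. For almost every smooth drift, one additional bracket direction at each point is enough.

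The results retain the loss $\delta'<\delta$, which is unavoidable for this type of certificate, and they do not construct $V$. Theorem 13(c) leaves undecided the case in which $\{r=m\}$ is nonempty and has empty interior. Channels whose rank varies are covered by Theorem 5, but not by the classification.

## Appendix A. Proof of Proposition 6

Let $d$ be the disturbance of $\phi$, and put $F(t,x)=f(x)+G(x)d(t)$.

*Step 1: an extended linearization.* Consider

$$\dot\xi=J\xi+G(\phi)v+\sum_{i<j}w_{ij}\,[g_i,g_j](\phi),\qquad\xi(0)=0,\tag{8}$$

with smooth inputs $v,w$ compactly supported in $(0,T)$. The endpoints $\xi(T)$ form a subspace. Suppose that a nonzero vector $p(T)$ is orthogonal to it, and solve $\dot p=-J^{\mathsf T}p$ backward. Then

$$\int_0^Tp\cdot\Big(G(\phi)v+\sum_{i<j}w_{ij}[g_i,g_j](\phi)\Big)\,dt=0$$

for all inputs, so $p$ is a Goh covector. This is excluded, and the subspace is $\mathbb R^n$.

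We can therefore choose inputs $v^a,w^a$, linear in $a\in\mathbb R^n$, that give $\xi(T)=a$. Fix a smooth $\chi$, compactly supported in $(0,T)$, that equals $1$ on all their supports.

*Step 2: oscillating disturbances.* Choose distinct positive integers $k_{ij}$ for $i<j$, and write $\theta_{ij}=k_{ij}t/\varepsilon$. For $|a|\le1$ and $\mu,\varepsilon>0$, define the $\mathbb R^m$-valued functions

$$\sigma=\mu\sum_{i<j}\big(2w^a_{ij}\cos\theta_{ij}\;e_i+k_{ij}^{-1}\chi\sin\theta_{ij}\;e_j\big),$$

$$\tau=\mu\sum_{i<j}\big(-2k_{ij}w^a_{ij}\sin\theta_{ij}\;e_i+\chi\cos\theta_{ij}\;e_j\big).$$

Then $\varepsilon\dot\sigma=\tau+O(\varepsilon)$ and $|\tau|\le C\mu$. Fix $\mu$ with $C\mu<\delta-\delta'$. For small $\varepsilon$, the disturbance

$$d+\varepsilon\dot\sigma+\varepsilon\mu^2v^a$$

has norm at most $\delta$. Let $x$ be its solution from $\phi(0)$. All estimates below are uniform in $|a|\le1$ and $t\in[0,T]$.

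Put $\xi_\varepsilon=(x-\phi)/\varepsilon-G(x)\sigma$. Then $\xi_\varepsilon(0)=0$. On differentiating, the two terms $G(x)\dot\sigma$ cancel, and

$$\dot\xi_\varepsilon=\frac{F(t,x)-F(t,\phi)}{\varepsilon}+\mu^2G(x)v^a-\sum_i\sigma_iDg_i(x)\dot x.$$

While $|x-\phi|\le1$, both $\sigma$ and $\dot x$ are bounded independently of $\varepsilon$, so $|\dot\xi_\varepsilon|\le C'(1+|\xi_\varepsilon|)$. Gronwall's inequality bounds $\xi_\varepsilon$. Thus, for small $\varepsilon$, the solution $x$ exists on $[0,T]$ and $x-\phi=O(\varepsilon)$. Since $f$ is $C^1$, it follows that

$$\dot\xi_\varepsilon=J\xi_\varepsilon+\mu^2Gv^a+JG\sigma-\sum_i\sigma_iDg_i\,\dot\phi-\sum_{i,j}\sigma_i\tau_j\,Dg_i\,g_j+o(1),\tag{9}$$

with all fields evaluated at $\phi(t)$.

*Step 3: averaging.* Call a term *oscillatory* if it is a finite sum of products of three factors: a monomial in $a$, a bounded measurable function of $t$ that does not depend on $\varepsilon$, and $\cos(lt/\varepsilon)$ or $\sin(lt/\varepsilon)$ with $l$ a positive integer.

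The third and fourth terms on the right of (9) are oscillatory. Because the frequencies are distinct and $\chi w^a_{ij}=w^a_{ij}$, we have, up to oscillatory terms,

$$\sigma_i\tau_j=\mu^2w^a_{ij},\qquad\sigma_j\tau_i=-\mu^2w^a_{ij}\quad(i<j),\qquad\sigma_i\tau_i=0.$$

The fifth term of (9) is therefore $\mu^2\sum_{i<j}w^a_{ij}[g_i,g_j]$ plus an oscillatory term.

Apply variation of constants to (9). By the Riemann–Lebesgue lemma, the oscillatory terms contribute $o(1)$ at time $T$, uniformly in $|a|\le1$. Comparison with (8) gives $\xi_\varepsilon(T)\to\mu^2a$ uniformly.

Since $\sigma(T)=0$, for a small fixed $\varepsilon$ the continuous map

$$\Theta(a)=\frac{x(T)-\phi(T)}{\varepsilon\mu^2}$$

satisfies $|\Theta(a)-a|\le\frac12$ on $\mathcal B$. For $|b|\le\frac12$, Brouwer's theorem gives a fixed point of $a\mapsto a-\Theta(a)+b$, and there $\Theta(a)=b$. Hence $\phi(T)+\frac12\varepsilon\mu^2\mathcal B\subseteq\mathcal R^T_\delta(\phi(0))$. ∎

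## Appendix B. Proof of Proposition 14

We first state two lemmas. The first is a standard dimension count.

**Lemma 17.** *Let $M$ be a second countable smooth manifold. For each $\theta\in M$, consider $N$ affine equations on $\mathcal P$ that depend smoothly on $\theta$ and have independent linear parts. If $N>\dim M$, the set of $P$ that solve the equations for some $\theta$ has measure zero.*

**Proof.** The solutions $(\theta,P)$ form a manifold of dimension $\dim M+\dim\mathcal P-N<\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero. ∎

The second replaces a measurable disturbance by a smooth one. Repeated differentiation on a set of positive measure is also the method of [14,15].

**Lemma 18.** *Let $X_0,\dots,X_m$ be smooth vector fields on $\mathbb R^\ell$. Let $z$ solve $\dot z=X_0+\sum_id_iX_i$ on a compact interval, with $d$ bounded and measurable. Let $\Psi$ be a finite set of smooth functions that vanish along $z$. Suppose that $(z(t),d(t))$ belongs to an open set $\mathcal O$ for all $t$ in a set $E_0$ of positive measure.*

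*Then the equation has a smooth solution $(\tilde z,\tilde d)$ near $t=0$ such that $(\tilde z(0),\tilde d(0))\in\mathcal O$ and $\psi\circ\tilde z$ vanishes to infinite order at $0$ for every $\psi\in\Psi$.*

**Proof.** For a smooth function $\psi$, write $\Lambda\psi=(X_1\psi,\dots,X_m\psi)$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So if $\psi\circ z=0$ almost everywhere on a measurable set $E$, then

$$X_0\psi(z(t))+\Lambda\psi(z(t))\cdot d(t)=0\quad\text{for almost every }t\in E.\tag{10}$$

Let $k\in\{0,\dots,m\}$ be the largest integer with the following property. There are a set $E\subseteq E_0$ of positive measure and smooth functions $\psi_1,\dots,\psi_k$ such that, at each point of $z(E)$, the $\psi_a$ vanish and the vectors $\Lambda\psi_a$ are independent. Fix such data. By Lusin's theorem, we may shrink $E$ so that $d|_E$ is continuous and (10) holds for every $\psi_a$ throughout $E$. Let $t_0\in E$ be a density point.

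Near $z(t_0)$, let $\kappa(z)$ be the orthogonal projection of $d(t_0)$ onto the affine space

$$\{c\in\mathbb R^m:X_0\psi_a(z)+\Lambda\psi_a(z)\cdot c=0,\ a=1,\dots,k\}.$$

This map is smooth, and $\kappa(z(t_0))=d(t_0)$. Extend it from a smaller neighborhood to a smooth map on $\mathbb R^\ell$. Intersect $E$ with a small interval about $t_0$. Then, for $t\in E$, we have $(z(t),\kappa(z(t)))\in\mathcal O$, and $\kappa(z(t))-d(t)$ is orthogonal to every $\Lambda\psi_a(z(t))$.

Put $X=X_0+\sum_i\kappa_iX_i$. Suppose that $\psi$ is smooth and $\psi\circ z=0$ almost everywhere on $E$. By maximality of $k$, the vector $\Lambda\psi(z(t))$ lies in the span of the $\Lambda\psi_a(z(t))$ for almost every $t\in E$. With (10), this gives

$$X\psi=(X_0\psi+\Lambda\psi\cdot d)+\Lambda\psi\cdot(\kappa-d)=0$$

at $z(t)$ for almost every $t\in E$.

By induction, $(X^l\psi)\circ z=0$ almost everywhere on $E$, for every $l\ge0$ and $\psi\in\Psi$. Choose $t_1\in E$ at which all these equalities hold. The integral curve $\tilde z$ of $X$ from $z(t_1)$, with $\tilde d=\kappa(\tilde z)$, has the required properties. ∎

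**Proof of Proposition 14.** If $n=m+1$, then $r=n$ and there are no Goh covectors. Assume $n\ge m+2$.

Cover $\mathbb R^n$ by countably many open sets $O$ with two properties. First, $g_1,\dots,g_m$ and one fixed bracket $[g_i,g_j]$ are independent on $O$. Second, the orthogonal complement of their span is the range of a smooth matrix $Y(x)$ with $n-m-1$ independent columns. For $x\in O$, every vector orthogonal to $\mathcal G_2(x)$ has the form $Y(x)q$.

Suppose that a solution $x$ for the drift $f+P$ has a Goh covector $p$. We show that $P$ lies in one of countably many null sets that depend only on $f$ and $G$.

*Case 1: $x$ is constant.* Since $G(x)$ is injective, $d$ and $J$ are constant almost everywhere. The span of the vectors $p(t)$ is then a nonzero $J^{\mathsf T}$-invariant subspace orthogonal to $\mathcal G_2(x)$. Its complexification contains an eigenvector. Hence

$$f(x)+P(x)+G(x)d=0,\qquad J^{\mathsf T}Y(x)q=\lambda Y(x)q\tag{11}$$

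for some $\lambda$ and some $q$ with $|q|=1$, where $J=Df(x)+DP(x)+\sum_id_iDg_i(x)$.

If $\lambda$ is real, take $q$ real. The parameters $(x,d,q,\lambda)$ range over a manifold of dimension

$$n+m+(n-m-2)+1=2n-1,$$

while (11) imposes $2n$ independent affine equations on $P$.

If $\lambda$ is not real, the real and imaginary parts of $q$ are independent. The parameters with this property range over a manifold of dimension

$$n+m+\big(2(n-m-1)-1\big)+2=3n-m-1,$$

while (11) imposes $3n$ independent real equations. Lemma 17 applies in both situations.

*Case 2: $x$ is not constant.* Then $\dot x\ne0$ on a set of positive measure. The pair $z=(x,p)$ solves a smooth system that is affine in $d$:

$$\dot x=f+P+Gd,\qquad\dot p=-\Big(Df+DP+\sum_id_iDg_i\Big)^{\mathsf T}p.\tag{12}$$

Apply Lemma 18 with

$$\Psi=\{p\cdot g_i,\ p\cdot[g_i,g_j]\},\qquad\mathcal O=\{p\ne0,\ f+P+Gd\ne0\}.$$

We obtain a smooth solution of (12), again denoted by $(x,p,d)$, along which the functions in $\Psi$ vanish to infinite order at $0$. It has $x(0)\in O$ for one of our sets $O$, and $\dot x_\nu(0)\ne0$ for some index $\nu$. Up to a term vanishing to infinite order, $p(t)=Y(x(t))q(t)$, with $q$ smooth and $q(0)\ne0$. Also, (12) gives

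$$\tfrac d{dt}(p\cdot\dot x)=p\cdot G(x)\dot d,\tag{13}$$

which vanishes to infinite order at $0$.

Put $k=2n-1$. Take as parameters the Taylor polynomials of $x$ and $q$ of degree $k+1$ and that of $d$ of degree $k$. Require $x(0)\in O$, $q(0)\ne0$ and $\dot x_\nu(0)\ne0$, and set $p=Y(x)q$. By (13), the parameters satisfy

$$(p\cdot\dot x)^{(l)}(0)=0,\qquad l=1,\dots,k.$$

The highest derivative of $x$ in the $l$th equation is $x^{(l+1)}(0)$, and it occurs only in the term $p(0)\cdot x^{(l+1)}(0)$. Since $p(0)\ne0$, these equations have independent differentials. They define a manifold $M$ with

$$\dim M=(2n-m-1)(k+2)+m(k+1)-k=(2n-1)(k+1)-m.$$

For fixed parameters, (12) prescribes the Taylor coefficients through order $k$ of

$$P(x(t))\qquad\text{and}\qquad p(t)\cdot\partial_lP(x(t)),\quad l\ne\nu.\tag{14}$$

These are $N=(2n-1)(k+1)$ affine equations on $P$, and they depend smoothly on the parameters.

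It remains to show that their linear parts are independent. Since $\dot x_\nu(0)\ne0$, the map $(t,\zeta)\mapsto x(t)+\sum_{l\ne\nu}\zeta_le_l$ is a local diffeomorphism. Given a vector polynomial $\alpha(t)$ and scalar polynomials $\beta_l(t)$, define a smooth field near $x(0)$ by

$$\tilde P\Big(x(t)+\sum_{l\ne\nu}\zeta_le_l\Big)=\alpha(t)+\sum_{l\ne\nu}\zeta_l\,\beta_l(t)\frac{p(t)}{|p(t)|^2}.$$

For this field, the functions in (14) are $\alpha$ and the $\beta_l$. Their coefficients through order $k$ depend only on the Taylor polynomial of $\tilde P$ at $x(0)$ of degree $k+1=2n$, which belongs to $\mathcal P$. So all values of the $N$ linear functionals are attained on $\mathcal P$, and the functionals are independent.

Since $N>\dim M$, Lemma 17 gives a null set for each $O$ and $\nu$. The union of the null sets from the two cases is null. ∎
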